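# Necessary and sufficient conditions for robust stability of negative imaginary feedback interconnections with nonlinear actuators and sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strictly negative imaginary controllers that keep their robust stability guarantee under actuator nonlinearities are characterised. Transfer functions may be multivariable and irrational, plants are stable, and the nonlinearities act channel by channel with slopes in $[0,1]$. Finite $L_2$ gain is required for all such nonlinearities and all negative imaginary plants that meet gain conditions at zero and infinite frequency. This holds if, and only if, the controller is diagonal and a common frequency weight turns the reciprocals of its entries into Lévy exponents. If the condition fails and the controller has an invertible DC gain, then any prescribed saturation sustains an oscillation with some flexible structure of arbitrarily small DC gain. In particular, a second-order positive position feedback filter keeps the guarantee exactly when its damping ratio is at least one. When the sensors are also nonlinear, and the controller has a continuously differentiable impulse response with mild decay, the guarantee holds if, and only if, this impulse response is diagonal and completely monotone.

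## 1 Introduction

Flexible structures with colocated force actuators and position sensors are negative imaginary. The stability of such a structure in positive feedback with a strictly negative imaginary controller is decided by DC and instantaneous gains alone (Lanzon and Petersen, 2008; Lanzon and Chen, 2017). This explains why positive position feedback (Fanson and Caughey, 1990) and integral resonant control (Aphale et al., 2007) tolerate unmodelled modes.

Khong, Petersen and Rantzer (2017) recast the theory in terms of integral quadratic constraints (IQCs) and extended it to irrational transfer functions. For a plant $G$ and a controller $\bar G$, they showed that conditions at frequencies $0$ and $\infty$ are equivalent to stability of all the loops $[\tau G,\bar G]$, $\tau\in[0,1]$. The slope of a saturating actuator ranges over this same interval. This paper determines the controllers for which the gain $\tau$ may be replaced by a saturation, whatever the stable negative imaginary plant.

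The closest results on absolute stability (Dey et al., 2016; Carrasco and Heath, 2017; Shi and Manchester, 2026) place a static nonlinearity in feedback around one negative imaginary system. A saturating actuator sees the product $\bar GG$, which in general is not negative imaginary. Nonlinear negative imaginary theorems (Angeli, 2006; Zhao et al., 2021; Ghallab and Petersen, 2022) give sufficient conditions once the controller, together with its nonlinearities, is known to be negative imaginary. The converse theorems of Khong et al. (2023) concern linear loops.

The standard tool for monotone nonlinearities is the class of O'Shea–Zames–Falb multipliers (Zames and Falb, 1968). Their necessity has been shown for enlarged classes of dynamic uncertainties (Khong and Su, 2020). For a fixed linear system and static nonlinearities, necessity fails in discrete time (Kharitenko, 2026).

Two characterisations are obtained here.

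- Theorem 10 treats actuator nonlinearities for every strictly negative imaginary controller. It shows that a multiplier is necessary as well as sufficient, and that any coupling between channels destroys the guarantee. If $\bar G(0)$ is invertible, a single fixed saturation is already as demanding as the whole class of nonlinearities.
- Theorem 12 treats simultaneous sensor and actuator nonlinearities, under a regularity assumption met by all strictly proper rational controllers. The controllers that remain are the decentralised relaxation systems, in the terminology of Willems (1972).

The sufficiency proof for Theorem 10 follows the three-part construction of Khong, Petersen and Rantzer (2017), with parts that are valid for nonlinearities. The necessity proof uses multiplier duality, as in Jönsson and Laiou (1996) and Zhang et al. (2020). Seiler and Carrasco (2021) construct a destabilising nonlinearity for a given plant. Here the plant is constructed and the saturation may be prescribed. Theorem 12 draws on Loewner's (1948) characterisation of the convolution operators whose input-output curves have nonnegative winding numbers.

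Section 2 fixes notation. Sections 3 and 4 establish sufficiency and necessity for actuator nonlinearities, and Section 5 adds sensor nonlinearities. Standard controllers are examined in Section 6, followed by examples in Section 7 and conclusions in Section 8.

## 2 Notation and preliminaries

For a square matrix $A$, let $\operatorname{He}A=(A+A^*)/2$ and let $\bar\lambda(A)$ be its spectral radius. The norm of $L_2$ is $\|\cdot\|$, and that of $L_2[0,T]$ is $\|\cdot\|_T$. Signals on $[0,\infty)$ are extended by zero. A signal $u$ of period $P=2\pi/\omega_0$ has the Fourier series $\sum_k\hat u_ke^{jk\omega_0t}$.

Let $\mathbf S$ be the set of $n\times n$ transfer functions that are analytic in $\Re s>0$, continuous on the closed half plane including $\infty$, and real for real $s$. The stable negative imaginary and the strictly negative imaginary classes are

$$\hat{\mathbf N}=\{G\in\mathbf S:\operatorname{He}(jG(j\omega))\ge0\ \ \forall\omega\in(0,\infty)\},$$
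$$\mathbf N_s=\{G\in\mathbf S:\operatorname{He}(jG(j\omega))>0\ \ \forall\omega\in(0,\infty)\}.$$

Elements of $\hat{\mathbf N}$ are real symmetric at $0$ and $\infty$. Elements of $\mathbf N_s$ are invertible at $j\omega$ for $0<\omega<\infty$. A *flexible structure* is a finite sum of terms $(A_2s^2+A_1s+A_0)^{-1}$ with real symmetric $A_i>0$. It is strictly proper and belongs to $\mathbf N_s$.

Let $\mathbf\Phi$ be the set of maps $\phi(v)=(\phi_1(v_1),\dots,\phi_n(v_n))$ in which each $\phi_i$ is nondecreasing and $1$-Lipschitz, with $\phi_i(0)=0$. A *saturation* is any $\phi\in\mathbf\Phi$ whose components are all bounded and not identically zero. For $\phi,\psi\in\mathbf\Phi$, the interconnection $[G,\bar G]_{\phi,\psi}$ is

$$y=Gw+d,\qquad w=\phi(\bar G\psi(y)).\tag{1}$$

It is written $[G,\bar G]_\phi$ when $\psi$ is the identity. All blocks are Lipschitz, so disturbances entering elsewhere can be absorbed into $d$.

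**Definition 1.** The interconnection is *well-posed* if (1) has a unique solution $y\in L_2[0,T]$ for every $T$ and every $d\in L_2[0,T]$. It is *stable* if, in addition, $\|y\|_T\le c\|d\|_T$ with $c$ independent of $d$ and $T$. It *oscillates* if (1) with $d=0$ has a nonzero, locally square integrable, periodic solution on $\mathbb R$, the transfer functions acting on Fourier coefficients.

**Lemma 2.** (a) An interconnection that oscillates is not stable.

(b) Suppose that $[G,\bar G]_{\tau\phi,\psi}$ is well-posed for all $\tau\in[0,1]$, and that its solutions in $L_2$ satisfy $\|y\|\le c\|d\|$ with $c$ independent of $\tau$. Then $[G,\bar G]_{\phi,\psi}$ is stable.

*Proof.* (a) For $F\in\mathbf S$ and a periodic input, the response from rest differs from the periodic response by $o(\sqrt T)$ in $\|\cdot\|_T$. For a single harmonic, this follows from Plancherel's theorem, the continuity of $F$ and the concentration of the Fejér kernel. The general case follows by mean-square approximation. Hence the restriction of a periodic solution to $t\ge0$ solves (1) with $\|d\|_T=o(\sqrt T)$, whereas $\|y\|_T$ is of order $\sqrt T$.

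(b) This is the homotopy argument of Megretski and Rantzer (1997). If $d\in L_2$ implies $y\in L_2$ at some $\tau$, causality gives $\|y\|_T\le c\|d\|_T$ there. A solution at $\tau'$ then satisfies
$$\|y\|_T\le c\|d\|_T+c|\tau'-\tau|\,\|G\|_\infty\|\bar G\|_\infty\|y\|_T.$$
The property therefore propagates from $\tau=0$ in steps of fixed length. ∎

**Lemma 3.** For scalar $\bar G\in\mathbf N_s$, one has $\bar G(0)>\bar G(\infty)$. If $\bar G(\infty)\ge0$, then $\Re(s\bar G(s))>0$ for $\Re s>0$.

*Proof.* Integrating $(\bar G(z)-\bar G(\infty))z/(z^2-s^2)$ around large right half discs gives
$$\bar G(s)=\bar G(\infty)+\frac2\pi\int_0^\infty\frac{-\omega\,\Im\bar G(j\omega)}{s^2+\omega^2}\,d\omega .$$
The numerator is positive. Let $s\downarrow0$ for the first claim, and use $\Re(s/(s^2+\omega^2))>0$ for the second. ∎

On $\bar{\mathbb R}=\mathbb R\cup\{\infty\}$, define
$$k(\omega,t)=\Big(1-e^{j\omega t}+\frac{j\omega t}{1+t^2}\Big)\frac{1+t^2}{t^2},\qquad k(\omega,0)=\frac{\omega^2}2,\qquad k(\omega,\infty)=1.$$
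A *Lévy exponent* is a function

$$M(\omega)=jb\omega+\int_{\bar{\mathbb R}}k(\omega,t)\,\mu(dt),\tag{2}$$

where $b\in\mathbb R$ and $\mu$ is a finite nonnegative measure. These functions form a convex cone. The cone contains $\pm j\omega$, $\omega^2$ and the Zames–Falb multipliers $1-\hat h(\omega)$, where $\hat h$ is the Fourier transform of a nonnegative measure of mass at most one.

The following facts are standard (Berg and Forst, 1975; Bertoin, 1996, Ch. I). A Lévy exponent is continuous and has $\Re M\ge0$. It splits as $M=\sigma\omega^2+M^\circ$, where $\sigma\ge0$ and $M^\circ$ is a Lévy exponent that is $o(\omega^2)$ at infinity. For $\lambda>0$, the function $M/(\lambda+M)$ is a Zames–Falb multiplier in the above sense.

**Definition 4.** A plant $G\in\hat{\mathbf N}$ is *admissible* for $\bar G\in\mathbf N_s$ if

$$\det(I-\Lambda\bar G(s)G(s))\ne0\quad\text{for }s\in\{0,\infty\}\text{ and all diagonal }0\le\Lambda\le I.\tag{3}$$

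Condition (3) is necessary for stability with all linear $\phi\in\mathbf\Phi$. For $n=1$ it reads $\bar G(0)G(0)<1$ and $\bar G(\infty)G(\infty)<1$.

**Definition 5.** A controller $\bar G\in\mathbf N_s$ has *property (L)* if $\bar G=\operatorname{diag}(\bar G_1,\dots,\bar G_n)$ and there are a function $a:(0,\infty)\to(0,\infty)$ and Lévy exponents $M_i$ such that

$$M_i(\omega)=\frac{-j\,a(\omega)}{\bar G_i(j\omega)},\qquad\omega>0,\quad i=1,\dots,n.\tag{4}$$

## 3 Interconnections with actuator nonlinearities

This section shows that property (L) reduces nonlinear stability to the two matrix conditions (3).

**Theorem 6.** If $\bar G\in\mathbf N_s$ has property (L), then $[G,\bar G]_\phi$ is stable for every admissible $G$ and every $\phi\in\mathbf\Phi$.

*Proof.* Put $L=\bar GG$. With $v=\bar Gy$, equation (1) is equivalent to $v=L\phi(v)+\bar Gd$ together with $y=G\phi(v)+d$.

*Well-posedness.* The map $F(v)=v-L(\infty)\phi(v)$ satisfies $F(v)-F(v')=(I-L(\infty)\Lambda)(v-v')$ for some diagonal $0\le\Lambda\le I$. By (3) and compactness, $|F(v)-F(v')|\ge c|v-v'|$ with $c>0$. The range of $F$ is thus closed, and it is open by invariance of domain. So $F$ has a Lipschitz inverse on $\mathbb R^n$. The equation
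$$v=F^{-1}\big((L-L(\infty))\phi(v)+\bar Gd\big)$$
is a contraction in the norm $\|e^{-\alpha t}v\|_T$ for large $\alpha$.

*Frequencies $0$ and $\infty$.* At either frequency write $L=\Gamma B$, with $\Gamma$ real diagonal and $B$ real symmetric. Partition the indices into blocks $+,-,0$ by the sign of $\Gamma_{ii}$. Apply (3) with $\Lambda=\tau I$ on one block and zero elsewhere. It shows that $|\Gamma_\pm|^{-1}\mp\tau B_{\pm\pm}$ is nonsingular for $\tau\in[0,1]$, and hence positive definite.

Take $D=|\Gamma|^{-1}$ on the blocks $\pm$. The cross terms between these blocks cancel in $\operatorname{He}(D(I-\Gamma B))$. The rows of $\Gamma B$ in block $0$ vanish, so a large multiple of $I$ on that block makes the whole matrix positive definite. Thus there are diagonal $D_0,D_\infty>0$ with

$$\operatorname{He}(D_0(I-L(0)))>0,\qquad\operatorname{He}(D_\infty(I-L(\infty)))>0.\tag{5}$$

*Intermediate frequencies.* Let $M=\operatorname{diag}(M_i)$. Since $ML=-jaG$,

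$$\operatorname{He}(M(I-L))=\Re M+a\operatorname{He}(jG)>0,\qquad\omega>0.\tag{6}$$

By (5), $\operatorname{He}((D_0+\omega^2D_\infty)(I-L))>0$ for all small and all large $\omega$. Therefore, for small $\epsilon>0$, the multiplier
$$W=\epsilon D_0+M+\epsilon\omega^2D_\infty$$
satisfies $\operatorname{He}(W(I-L))>0$ on $[0,\infty)$.

*A bounded multiplier.* Write $M=\omega^2\Sigma+M^\circ$ with $M^\circ=o(\omega^2)$. Dividing (6) by $\omega^2$ gives $\operatorname{He}(\Sigma(I-L(\infty)))\ge0$ in the limit. Set
$$W_\lambda=\epsilon D_0+\lambda M^\circ(\lambda I+M^\circ)^{-1}+q_\lambda(\Sigma+\epsilon D_\infty),\qquad q_\lambda=\frac{\lambda^2\omega^2}{\lambda^2+\omega^2}.$$
Each diagonal entry is a nonnegative combination of Zames–Falb multipliers. The entries of the middle term have modulus at most $\min(|M_i^\circ|,\lambda)$, while $q_\lambda\ge\frac12\min(\omega^2,\lambda^2)$. Hence $W_\lambda/q_\lambda\to\Sigma+\epsilon D_\infty$ as $\min(\omega,\lambda)\to\infty$.

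It follows that $\operatorname{He}(W_\lambda(I-L))\ge I$ for all $\omega,\lambda\ge\Omega$, if $\Omega$ is large. On $[0,\Omega]$, $W_\lambda\to W$ uniformly. Using conjugate symmetry, we obtain $\lambda$ and $\delta>0$ such that $\operatorname{He}(W_\lambda(I-L))\ge\delta I$ on $\mathbb R$.

*The estimate.* Let $y\in L_2$ solve (1), and put $z=v-w$. The Zames–Falb inequalities state that $\langle w_i,z_i\rangle\ge0$ and $\langle w_i,z_i-z_i(\cdot-t)\rangle\ge0$ for every real $t$. Consequently
$$0\le\langle w,W_\lambda(v-w)\rangle\le-\delta\|w\|^2+\|W_\lambda\|_\infty\|\bar G\|_\infty\|w\|\,\|d\|.$$
This gives $\|y\|\le c\|d\|$ uniformly in $\phi\in\mathbf\Phi$, and Lemma 2(b) applies. ∎

## 4 Necessity of the multiplier for closed-loop stability

Three lemmas lead to the converse. The first turns finitely many phase inequalities into an exact periodic solution.

**Lemma 7.** Let $\bar G\in\mathbf S$ and $\phi,\psi\in\mathbf\Phi$. Let $y$ be a nonzero real trigonometric polynomial with zero mean, and let $w=\phi(\bar G\psi(y))$. Suppose that

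$$\Im(\hat w_k^*\hat y_k)<0\quad\text{for all }k\in\mathcal K:=\{k\ge1:\hat y_k\ne0\}.\tag{7}$$

Then $[G,\bar G]_{\phi,\psi}$ oscillates for some flexible structures $G$ with $|\mathcal K|$ terms and arbitrarily small $\|G(0)\|$.

*Proof.* For $k\in\mathcal K$ there is a matrix $Z_k^\circ=X+jY$, with $X,Y$ real symmetric and $Y>0$, such that $Z_k^\circ\hat y_k=\hat w_k$. There are two cases.

- If $\Re\hat y_k$ and $\Im\hat y_k$ are independent, take $Y=cI$ with $c|\hat y_k|^2=\Im(\hat y_k^*\hat w_k)$. Then $r=\hat w_k-jc\hat y_k$ satisfies $\Im(\hat y_k^*r)=0$. This is the compatibility condition for a real symmetric solution of $X\hat y_k=r$.
- Otherwise, multiply both vectors by a phase that makes $\hat y_k$ real. Then $\hat y_k^T\Im\hat w_k>0$, so one can solve $Y\hat y_k=\Im\hat w_k$ with $Y>0$, and $X\hat y_k=\Re\hat w_k$.

Let $Z=(X_k+jY_k)_{k\in\mathcal K}$ range over a closed ball of complex symmetric matrices centred at $Z^\circ$, small enough that $Y_k>0$. With $\omega_k=k\omega_0$ and small $\delta>0$, define the flexible structure
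$$G(s)=\sum_{k\in\mathcal K}\delta\Big((s^2+\omega_k^2)I+\delta X_k+\frac{\delta s}{\omega_k}Y_k\Big)^{-1}.$$
For $k\in\mathcal K$, $G(j\omega_k)=Z_k^{-1}+E_k$ with $E_k=O(\delta)$. At all harmonics outside $\pm\mathcal K$, including zero, $G=O(\delta)$. These bounds are uniform in $Z$ and in the harmonic.

Let $Q$ be the projection onto the harmonics outside $\pm\mathcal K$. For small $\delta$, the equation
$$e=QG\,\phi(\bar G\psi(y+e))$$
is a contraction on periodic $L_2$ signals. Its solution is continuous in $Z$ and is $O(\delta)$.

Let $w_k'$ be the Fourier coefficients of $\phi(\bar G\psi(y+e))$, and put $y_k'=\hat y_k-E_kw_k'$. Then $y+e$ solves (1) with $d=0$ provided that $Z_ky_k'=w_k'$ for $k\in\mathcal K$. The symmetric matrix
$$H(r,x)=\frac{rx^*+\bar xr^T}{|x|^2}-\frac{(x^Tr)\,\bar xx^*}{|x|^4}$$
satisfies $H(r,x)x=r$. The continuous map
$$Z\mapsto\big(Z_k^\circ+H(w_k'-Z_k^\circ y_k',\,y_k')\big)_{k\in\mathcal K}$$
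takes values within $O(\delta)$ of $Z^\circ$. By Brouwer's theorem it has a fixed point, at which $Z_ky_k'=w_k'$. ∎

At large amplitudes a saturation acts as a relay. Fix levels $\ell_1,\dots,\ell_n>0$. Call a nonconstant real trigonometric polynomial $z$ a *pattern* if none of its components vanishes identically and the signal $u_i=\ell_i\operatorname{sgn}z_i$ satisfies

$$\Im\big(\hat u_k^*\,\bar G(jk\omega_0)^{-1}\hat z_k\big)<0\quad\text{whenever }k\ge1\text{ and }\hat z_k\ne0.\tag{8}$$

**Lemma 8.** If $\bar G\in\mathbf N_s$ does not have property (L), then a pattern exists for every choice of levels.

*Proof.* Suppose first that $\bar G$ is not diagonal. Then $K=\bar G(j\omega_0)^{-1}$ has an entry $K_{lm}\ne0$ with $l\ne m$, for some $\omega_0>0$. Take $z_l=\cos(\omega_0t+\alpha)$, $z_m=A(\cos\omega_0t-2)$ and $z_i=-1$ otherwise. The left side of (8) is $\frac{\ell_l}\pi\Im(K_{ll}+Ae^{-j\alpha}K_{lm})$. It is negative for a suitable $\alpha$ and large $A$.

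Now let $\bar G$ be diagonal. Let $\mathcal C$ be the convex cone of finite sums of functions
$$R(t)=\Re\int_0^\infty\xi\,\chi(\omega)e^{j\omega t}\,d\omega,$$
where $\xi\in\mathbb C^n$, $0\le\chi\in C_c^\infty(0,\infty)$, and

$$\Im\sum_i\frac{\xi_i}{\bar G_i(j\omega)}<0\quad\text{on }\operatorname{supp}\chi.\tag{9}$$

Since $\Im(1/\bar G_i)>0$, condition (9) can be met for any $\Im\xi$ by taking $\Re\xi$ sufficiently negative. Hence $R\mapsto\dot R(0)$ maps $\mathcal C$ onto $\mathbb R^n$. For $R\in\mathcal C$ put
$$F_R(t)=\Big(R(0)-R(t)+\frac{t\dot R(0)}{1+t^2}\Big)\frac{1+t^2}{t^2}.$$
This function is continuous on $\bar{\mathbb R}$. For a single generator it equals $\Re\int\xi\chi(\omega)k(\omega,t)\,d\omega$.

*Step 1: some $R\in\mathcal C$ has $\dot R(0)=0$ and $F_R>0$ componentwise.* Suppose not. Then the convex set
$$\{(F_R-f,\dot R(0)):R\in\mathcal C,\ f\in C(\bar{\mathbb R})^n,\ f>0\}$$
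omits the origin. It has nonempty interior, because $\dot R(0)$ can cover a simplex while $F_R$ stays bounded. The Hahn–Banach and Riesz theorems give finite measures $\mu_i\ge0$ and $b\in\mathbb R^n$, not all zero, with
$$\sum_i\int F_{R,i}\,d\mu_i+b^T\dot R(0)\le0\qquad\text{for all }R\in\mathcal C.$$
Some $\mu_i$ is nonzero, since $\dot R(0)$ is arbitrary.

Define $M_i$ from $(b_i,\mu_i)$ by (2). Concentrating $\chi$ at a point $\omega$ shows that
$$\Re\sum_i\xi_iM_i(\omega)\le0\quad\text{whenever}\quad\Re\sum_i\xi_i\frac{-j}{\bar G_i(j\omega)}<0.$$
So (4) holds with $a\ge0$. Moreover $a\not\equiv0$, because $\mu_i\ne0$ implies $\Re M_i\not\equiv0$.

Suppose that $a(c)=0$ for some $c>0$. Then $M_1(c)=0$, so $\mu_1$ is carried by the nonzero multiples of $2\pi/c$. By (2), $M_1(\omega+c)=M_1(\omega)+M_1(c)=M_1(\omega)$. Thus every positive zero of $M_1$ is a period, and the zeros form a discrete set. Away from them,
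$$-\Im\bar G_1(j\omega)/|\bar G_1(j\omega)|=\Re M_1(\omega)/|M_1(\omega)|.$$
The left side is continuous and positive on $(0,\infty)$. It is now also periodic, and hence bounded away from zero. But one of the real numbers $\bar G_1(0),\bar G_1(\infty)$ is nonzero by Lemma 3, and the left side tends to zero at that end. Therefore $a>0$ and property (L) holds, contrary to assumption.

*Step 2: narrow pulses.* Each component of the function $R$ from Step 1 has a strict, positive, global maximum at $0$. Choose $\theta>0$ so that each of the finitely many generators of $R$ satisfies

$$\Im\sum_i\frac{e^{j\omega t_i}\xi_i}{\bar G_i(j\omega)}<0\quad\text{for }\omega\in\operatorname{supp}\chi,\ |t_1|,\dots,|t_n|\le\theta.\tag{10}$$

By Poisson summation, $R^P=\sum_mR(\cdot+mP)$ is a trigonometric polynomial. For $k\ge1$, its coefficient is the sum of $(\pi/P)\xi\chi(k\omega_0)$ over the generators. As $R$ decays rapidly, for large $P$ we have
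$$R_i^P(0)>\max_{\theta\le|t|\le P/2}R_i^P(t).$$
We can therefore choose thresholds $c_i$ such that the sets $E_i=\{|t|\le P/2:R^P_i(t)>c_i\}$ lie in $(-\theta,\theta)$ and the numbers $\ell_i|E_i|$ have a common positive value.

Let $z=R^P-c$. For $k\ge1$, the $i$th entry of $\hat u_k^*$ is $(2\ell_i/P)\int_{E_i}e^{jk\omega_0t}dt$. Averaging (10) over $E_1\times\dots\times E_n$ and summing over the generators yields (8). ∎

These patterns have a bias, which a plant of small DC gain cannot supply. A slow modulation removes it.

**Lemma 9.** If $\bar G(0)$ is invertible and a pattern exists, then a pattern with zero mean exists for the same levels.

*Proof.* Let $z$ be a pattern and $K=\bar G(0)^{-1}$. By (8), some component $z_l$ changes sign. Since (8) persists under small changes of $\hat z_0$, we may assume $(K\hat z_0)_l\ne0$.

Let $e_l$ be the $l$th unit vector. For real $\eta\ne0$, put $Z=z+j\eta e_l$ and $U_i=\ell_iZ_i/|Z_i|$. As $\eta\to0$, $\hat U_k\to\hat u_k$ for every $k\in\mathbb Z$. Also $\Im\hat U_0=\eta\,m(\eta)e_l$, where $m(\eta)$ is the mean of $\ell_l/|Z_l|$. Since $z_l$ has a zero, $m(\eta)\to\infty$. Hence

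$$\Im(\hat U_0^*K\hat Z_0)=\eta\big(O(1)-m(\eta)(K\hat z_0)_l\big)<0\tag{11}$$

for small $\eta$ of the appropriate sign. Fix such an $\eta$, small enough that (8) remains true with $\hat u_k$ replaced by either $\hat U_k$ or $\overline{\hat U_{-k}}$.

Let $\Omega=\omega_0/N$ with an integer $N\ge3$, and put $z^N(t)=\Re(e^{j\Omega t}Z(t))$. This polynomial has zero mean, and none of its components vanishes identically. Its coefficient at frequency $\Omega$ is $\hat Z_0/2$, and its coefficients at $k\omega_0\pm\Omega$ are $\hat z_k/2$ for $k\ge1$.

Consider the coefficient of $(\ell_i\operatorname{sgn}z_i^N)_i$ at frequency $\Omega+k\omega_0$, $k\in\mathbb Z$. Splitting the period $NP$ into $N$ parts expresses it through Riemann sums in $x=\Omega t$. Since
$$\frac1{2\pi}\int_0^{2\pi}\ell_i\operatorname{sgn}\Re(e^{jx}Z_i)\,e^{-jx}dx=\frac2\pi U_i,$$
it tends to $\frac2\pi\hat U_k$ as $N\to\infty$. By continuity of $\bar G^{-1}$, for large $N$ the polynomial $z^N$ satisfies (8) at $\Omega$, by (11), and at $k\omega_0\pm\Omega$, by the choice of $\eta$. ∎

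The main result follows.

**Theorem 10.** For $\bar G\in\mathbf N_s$, the following are equivalent.

(i) $[G,\bar G]_\phi$ is stable for every admissible $G\in\hat{\mathbf N}$ and every $\phi\in\mathbf\Phi$.

(ii) $\bar G$ has property (L).

If (ii) fails, there is a saturation $\phi$ such that $[G,\bar G]_\phi$ oscillates for some flexible structures $G$ with arbitrarily small $\|G(0)\|$. If, moreover, $\bar G(0)$ is invertible, this is true of **every** saturation $\phi$.

*Proof.* Theorem 6 shows that (ii) implies (i). Flexible structures of small DC gain are admissible. By Lemma 2(a), it remains to prove the two statements about oscillation.

Suppose (ii) fails. Take a pattern $z$ with all levels equal to one, and let $c=\hat z_0$. With $\operatorname{sat}$ the unit saturation, put
$$\phi_i(v)=\operatorname{sat}(v+Ac_i)-\operatorname{sat}(Ac_i),\qquad y=A\,\bar G^{-1}(z-c),$$
where $\bar G^{-1}$ acts on the nonzero harmonics. As $A\to\infty$, the coefficients of $w=\phi(\bar Gy)$ with $k\ge1$ tend to $\hat u_k$. So (8) gives (7) for large $A$, and Lemma 7 applies.

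Now let $\bar G(0)$ be invertible and let $\phi$ be any saturation. Lemmas 8 and 9 give a zero-mean pattern $z$ for the levels $\ell_i=(\phi_i(\infty)-\phi_i(-\infty))/2$. As $A\to\infty$, $\phi(Az)$ tends boundedly, almost everywhere, to $u$ plus a constant. Apply Lemma 7 to $y=A\bar G^{-1}z$. ∎

## 5 Interconnections with sensor and actuator nonlinearities

A function $g$ on $(0,\infty)$ is *completely monotone* if $g(t)=\int e^{-pt}\rho(dp)$ for a nonnegative measure $\rho$ on $[0,\infty)$. A bounded continuous $g$ has this form if, and only if, all matrices $[g(x_i+x_l)]$ with $x_i>0$ are positive semidefinite (Widder, 1941, Ch. VI).

The next lemma is a quantitative form of the winding property found by Loewner (1948).

**Lemma 11.** Let $g$ be completely monotone and integrable, with $0<g(0)<\infty$. For scalar $\phi,\psi\in\mathbf\Phi$ and $y\in L_2(\mathbb R)$, the signal $w=\phi(g*\psi(y))$ has $\dot w\in L_2$, and
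$$\langle y,\dot w\rangle\ge\|\dot w\|^2/g(0).$$

*Proof.* Consider smooth signals that decay exponentially at $\pm\infty$, together with their derivatives. Call a pair $(p,v)$ *positive* if $\int F(p,v)\dot v\,dt\ge0$ for every smooth $F$ with $\partial_pF\ge0$. The curve $(p,v)$ is closed, so exact forms integrate to zero along it. Positivity thus means that $\oint\alpha\ge0$ for every smooth one-form $\alpha$ whose derivative is a nonnegative multiple of the area form. It is therefore preserved by linear maps of positive determinant.

Suppose first that $g$ has the transform $H(s)=\sum_{i=1}^m\gamma_i/(s+p_i)$, with $\gamma_i>0$ and distinct $p_i>0$. We show by induction that $(p,Hp)$ is positive for every input $p$. This is clear for $m=0$. For $m\ge1$, the zeros of $H$ interlace its poles, and $H'<0$ at each zero. Hence
$$1/H(s)=s/g(0)+b-H_1(s),$$
where $H_1$ has the same form with $m-1$ terms. With $v=Hp$, this gives $p=\dot v/g(0)+\tilde p$, where $\tilde p=bv-H_1v$.

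The pair $(\tilde p,v)$ is the image of $(v,H_1v)$ under a map of determinant one, so it is positive. Since $F(p,v)\dot v\ge F(\tilde p,v)\dot v$, the pair $(p,v)$ is positive too.

Now let $y\in C_c^\infty$, and let $\phi,\psi$ be smooth with $\inf\psi'>0$. Take $p=\psi(y)$ and $F(p,v)=\psi^{-1}(p)\phi'(v)$. As $\psi^{-1}$ has slope at least one,
$$\langle y,\dot w\rangle\ge\int F(\tilde p,v)\dot v\,dt+\frac1{g(0)}\int\phi'(v)\dot v^2dt\ge\frac{\|\dot w\|^2}{g(0)}.$$

In general, approximate $y$ in $L_2$, approximate $\phi,\psi$ pointwise within $\mathbf\Phi$, and approximate $g$ from below in $L_1$ by finite positive sums of exponentials. The outputs converge in $L_2$. Their derivatives are bounded in $L_2$ by the inequality itself, and so converge weakly. The inequality passes to the limit. ∎

**Theorem 12.** Let $\bar G\in\mathbf N_s$ be the Laplace transform of $g\in C^1[0,\infty)$, where $|g(t)|+|\dot g(t)|=O(t^{-\alpha})$ for some $\alpha>1$. The following are equivalent.

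(i) $[G,\bar G]_{\phi,\psi}$ is stable for all $\phi,\psi\in\mathbf\Phi$ and all $G\in\hat{\mathbf N}$ with $\bar\lambda(G(0)\bar G(0))<1$.

(ii) $g$ is diagonal, and its diagonal entries are completely monotone.

If (ii) fails, there are $\phi,\psi\in\mathbf\Phi$ for which the interconnection oscillates with some flexible structures of arbitrarily small DC gain.

*Proof.* Assume (ii). Since $\bar G(\infty)=0$, equation (1) is a contraction in an exponentially weighted norm, so it is well-posed.

Let $y\in L_2$ be a solution. The negative imaginary property gives $\langle Gw,\dot w\rangle\le0$. By Lemma 11,
$$\sum_i\|\dot w_i\|^2/g_{ii}(0)\le\langle d,\dot w\rangle,$$
so $\|\dot w\|\le C\|d\|$. By continuity of $G$ at zero, for every $\epsilon>0$,
$$\|(G-G(0))w\|\le\epsilon\|w\|+C_\epsilon\|d\|.$$
Put $\Gamma=\bar G(0)$. Since $g_{ii}\ge0$, we have $\|w_i\|\le\Gamma_{ii}\|y_i\|$. The symmetric matrix $\Gamma^{1/2}G(0)\Gamma^{1/2}$ has norm $\bar\lambda(G(0)\Gamma)<1$, and
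$$\|\Gamma^{-1/2}w\|\le\|\Gamma^{1/2}y\|\le\bar\lambda(G(0)\Gamma)\|\Gamma^{-1/2}w\|+\|\Gamma^{1/2}\|\big(\epsilon\|w\|+(C_\epsilon+1)\|d\|\big).$$
For small $\epsilon$ this bounds $w$, and hence $y$, uniformly in $\phi$ and $\psi$. Lemma 2(b) gives (i).

Conversely, suppose (ii) fails. The non-diagonal case is covered by Theorem 10. Otherwise, set all signals to zero except in a channel whose impulse response, again written $g$, is not completely monotone. We construct scalar $y,\phi,\psi$ satisfying (7).

*Step 1: a train of impulses.* By Widder's theorem, there are $0<x_1<\dots<x_m$, $\lambda>0$ and $c\ne0$ with
$$\sum_lg(x_i+x_l)c_l=-\lambda c_i.$$
After deleting indices, every $c_i$ is nonzero. Extend $g$ by zero to $t<0$, and let $g_P$ be its $P$-periodisation. Place impulses of weight $c_l$ at the times $\theta_l=-x_l$, and let
$$v(t)=\sum_lc_l\,g_P(t-\theta_l),\qquad w=\mathbf 1_{\{v>\beta\}}-\mathbf 1_{\{v<-\beta\}}.$$

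Choose $X>x_m$ large, and then $P$ large. For all $\beta$ in some open interval of positive numbers,
$$|v(X)|<\beta,\qquad-\operatorname{sgn}(c_i)\,v(x_i)>\beta\quad(i=1,\dots,m).$$
By Sard's theorem, $\beta$ can be chosen so that $\pm\beta$ are neither critical values of $v$ nor one-sided limits of $v$ at an impulse.

Between the impulses, $v$ then crosses $\pm\beta$ transversally at finitely many times $t_1,\dots,t_r$ per period. Here $r\ge1$, since $w(x_m)\ne w(X)$. Thus
$$\nu:=dw=\sum_l\Delta_l\delta_{\theta_l}+\sum_{i=1}^r\varepsilon_i\delta_{t_i},\qquad\varepsilon_i=\pm1.$$
We claim that

$$J:=\sum_l\operatorname{sgn}(c_l)\Delta_l-r<0.\tag{12}$$

Let the sequence $(c_i)$ have $\kappa$ sign changes. Define a periodic step function $Y$ with values $\pm1$ as follows. On $[X-P,x_1)$, it equals $\operatorname{sgn}c_l$ near each $\theta_l$ and has exactly $\kappa$ jumps, all at continuity points of $w$. On $[x_i,x_{i+1})$, with $x_{m+1}=X$, it equals $-\operatorname{sgn}c_i$.

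In $\int w\,dY$, the first $\kappa$ jumps contribute at least $-2\kappa$. The $\kappa+1$ jumps at points $x_i$ contribute $2$ each, and a jump at $X$ contributes nothing. Hence $J\le\int Y\,d\nu=-\int w\,dY\le-2$.

*Step 2: alignment with a sinusoid.* The numbers $r$, $\varepsilon_i$, $\Delta_l$ and $J$ are unchanged by small changes of the weights and times of the impulses. They are also unchanged by adding impulses of small weight away from the $t_i$ and $\theta_l$. Such added impulses have $\Delta_l=0$.

No Fourier coefficient of $g_P$ vanishes, by strict negative imaginariness and Lemma 3. The functions $g_P(t_i-\cdot)$ are therefore linearly independent in $L_2$. After adding $r$ small nonzero impulses, we may assume that the matrix $[g_P(t_i-\theta_l)]$ has rank $r$. The crossing times can now be moved independently by small changes of the weights, because the equations $v(t_i)=\pm\beta$ are linear in the weights.

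Let $\Omega=N\omega_0$ with $N$ a large integer. Move each $\theta_l$ and each $t_i$ by $O(1/N)$ so that
$$\cos\Omega\theta_l=\operatorname{sgn}c_l,\qquad\cos\Omega t_i=-\varepsilon_i.$$
Then $\int\cos\Omega t\,d\nu=J<0$.

For $2N<k\le4N$, regard $\Im(\overline{\hat\nu_k}\,\hat\nu_{k+2N})$ as a trigonometric polynomial in $\omega_0t_1$. Its possible frequencies are $0$, $2N$, $k$ and $k+2N$, and the term of frequency $2N$ is nonzero. Move $t_1$ slightly, keeping $\int\cos\Omega t\,d\nu<0$, so that none of these quantities vanishes. Then $\hat\nu_k$ and $\hat\nu_{k+2N}$ are linearly independent over $\mathbb R$.

Every complex number can consequently be written as $\hat e_k+\hat e_{k+2N}$ with

$$\Re(\overline{\hat\nu_k}\,\hat e_k)<0,\qquad\Re(\overline{\hat\nu_{k+2N}}\,\hat e_{k+2N})<0.\tag{13}$$

The harmonics $k$ and $k+2N$ coincide on the grid $q\pi/\Omega$, $q\in\mathbb Z$, and $k$ runs through all residues modulo $2N$. So there is a real trigonometric polynomial $e$, with harmonics in $(2N,6N]$ satisfying (13), that takes any prescribed values at the $2N$ grid points of a period. Prescribe $(-1)^qe(q\pi/\Omega)=|c_l|^{2/3}$ if the grid point is $\theta_l$, and $(-1)^qe(q\pi/\Omega)=-1$ otherwise.

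*Step 3: the nonlinearities.* For $\eta>0$, put $A=3\Omega/(4\sqrt2\,\eta^{3/2})$ and $y=A(\cos\Omega t+\eta e)$. Define
$$\psi(x)=\operatorname{sgn}(x)(|x|-A)_+,\qquad\phi(x)=\operatorname{sgn}(x)\min\{(|x|-\beta)_+,\eta\}.$$
For small $\eta$, $\psi(y)$ consists of one pulse of width $O(\sqrt\eta)$ at each $\theta_l$, with the sign of $c_l$. The area of this pulse is asymptotic to
$$A\int\big(\eta|c_l|^{2/3}-\Omega^2t^2/2\big)_+dt=|c_l|.$$
As $\eta\to0$, therefore, $\bar G\psi(y)\to v$ almost everywhere, and $\eta^{-1}\phi(\bar G\psi(y))\to w$ boundedly almost everywhere.

Since $\hat\nu_k=jk\omega_0\hat w_k$, we have $\Re(\overline{\hat\nu_k}\hat y_k)=k\omega_0\Im(\overline{\hat w_k}\hat y_k)$. The inequalities (13) and $\int\cos\Omega t\,d\nu<0$ thus give (7) for small $\eta$. Lemmas 7 and 2(a) complete the proof. ∎

For a strictly proper rational controller, (ii) says that each channel is a parallel connection of first-order lags $\gamma/(s+p)$ with $\gamma,p>0$.

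## 6 Reconciliation with existing designs

For diagonal $\bar G$, apply the theorem of Khong, Petersen and Rantzer (2017) to $\Lambda^{1/2}G\Lambda^{1/2}$. It shows that (3) is equivalent to stability for all linear $\phi\in\mathbf\Phi$. Theorem 10 therefore identifies the diagonal controllers for which Kalman's conjecture holds across $\hat{\mathbf N}$. The next result gives a simple necessary condition.

**Corollary 13.** Let $\bar G\in\mathbf N_s$ and $\bar G(\infty)\ge0$. If $\bar G$ has property (L), then each $\bar G_i$ is the Laplace transform of a nonnegative measure. Hence, unless $\bar G$ is diagonal with nondecreasing step responses, every saturation produces an oscillation with some flexible structures of arbitrarily small DC gain.

*Proof.* We use the Wiener–Hopf factorisation. Every nonzero Lévy exponent can be written $M(\omega)=\kappa_+(j\omega)\kappa_-(-j\omega)$ with nonzero Bernstein functions $\kappa_\pm$ (Bertoin, 1996, Ch. VI; for the compound Poisson case, Feller, 1971, Ch. XVIII). A nonzero Bernstein function $\kappa$ is continuous on $\Re s\ge0$ and analytic with positive real part on $\Re s>0$. Both $\kappa(s)/s$ and $1/\kappa(s)$ are Laplace transforms of nonnegative measures (Schilling et al., 2012).

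Factor $M_i$ in this way. By (4), for $\omega>0$,
$$j\omega\bar G_i(j\omega)\frac{\kappa_+(j\omega)}{\kappa_-(j\omega)}=\frac{\omega a(\omega)}{|\kappa_-(j\omega)|^2}>0.$$
By Lemma 3, $\arg(s\bar G_i)+\arg\kappa_+-\arg\kappa_-$ is harmonic in $\Re s>0$ and bounded in modulus by $3\pi/2$. Its boundary values for $\omega\ne0$ are multiples of $2\pi$, and hence zero. So it vanishes identically, and $\bar G_i$ is a positive multiple of $(\kappa_-/s)(1/\kappa_+)$. This proves the first claim.

Lemma 3 applied to $x^T\bar Gx$ gives $\bar G(0)>0$. The second claim then follows from Theorem 10. ∎

**Corollary 14.** (a) The positive position feedback filter $\gamma/(s^2+2\zeta\omega_fs+\omega_f^2)$, with $\gamma,\zeta,\omega_f>0$, has property (L) if, and only if, $\zeta\ge1$.

(b) The integral resonant controller $(sI+\Gamma\Phi)^{-1}\Gamma-\Delta$, with $\Gamma,\Phi>0$ and $\Delta$ symmetric, has property (L) if, and only if, $\Gamma$, $\Phi$ and $\Delta$ are diagonal.

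*Proof.* Write $s=j\omega$. For every real $z$, $s/(s+z)$ is a Zames–Falb multiplier.

(a) If $\zeta<1$, the impulse response changes sign, and Corollary 13 applies. If $\zeta\ge1$, the denominator is $(s+p_1)(s+p_2)$ with $p_1,p_2>0$. The weight $a=\gamma\omega/(p_1^2+\omega^2)$ gives the Lévy exponent
$$M=s+(p_1+p_2)\frac{s}{s-p_1}.$$

(b) The controller equals $(s\Gamma^{-1}+\Phi)^{-1}-\Delta$, so it is diagonal exactly when the three matrices are. Its entries then have the form $\gamma/(s+p)+D$ with $\gamma,p>0$. The common weight $a=\omega$ gives $M=(\omega^2-jp\omega)/\gamma$ if $D=0$. If $D\ne0$, it gives
$$M=-\frac sD+\frac\gamma{D^2}\,\frac s{s+p+\gamma/D}.$$
Both are Lévy exponents. ∎

## 7 Examples

### 7.1 Rational transfer functions

Let $\bar G=1/(s^2+s+1)$. With $x=t/3$, take
$$z=\sin x-\tfrac1{20}\sin3x+\tfrac25(\cos3x-\cos x)=\sin x\,\big(\tfrac{19}{20}-\tfrac1{10}\cos2x-\tfrac45\sin2x\big).$$
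The last factor is positive, so $\operatorname{sgn}z=\operatorname{sgn}\sin x$. Up to positive factors, the two quantities in (8) are
$$\Im\big[(1-\tfrac25j)(\tfrac89+\tfrac13j)\big]=-\tfrac1{45},\qquad\Im\big[(-\tfrac1{20}+\tfrac25j)\,j\big]=-\tfrac1{20}.$$
Thus $z$ is a pattern with zero mean. For every saturation, this controller oscillates with some two-mode structure whose resonances are near $1/3$ and $1$. The DC loop gain can be arbitrarily small, so that all the linear loops $[\tau G,\bar G]$, $\tau\in[0,1]$, are stable.

The filter $1/(s+1)^2$ tolerates all actuator nonlinearities in $\mathbf\Phi$, by Corollary 14. It fails the condition of Theorem 12, since $te^{-t}$ is not completely monotone. The controller $1/(s+1)+1/(s+2)$ satisfies that condition.

### 7.2 Irrational transfer functions

Let $\bar G=(3-e^{-Ts})/(s+1)$ with $0<T\le2$. It is strictly negative imaginary, because $\sin\omega T<\omega(3-\cos\omega T)$ for $\omega>0$. Its impulse response $g$ is $3e^{-t}$ for $t<T$ and $(3-e^T)e^{-t}$ for $t>T$.

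If $T\le\ln3$, then $g$ is nonincreasing, and the weight $a=\omega|\bar G(j\omega)|^2$ gives the Lévy exponent
$$M(\omega)=\int_{(0,\infty)}(1-e^{j\omega t})\,(-dg(t)).$$
If $T>\ln3$, then $g$ changes sign, and Corollary 13 applies. On this range of delays, the guarantee under actuator saturation therefore holds exactly for $T\le\ln3$.

## 8 Conclusions

For stable plants, the negative imaginary stability theorem extends to monotone slope-restricted actuators exactly for the controllers with property (L). With nonlinear sensors as well, and under the regularity assumed in Theorem 12, it extends exactly for decentralised relaxation controllers. The oscillations that establish necessity use lightly damped plants tuned to the controller, so they do not exclude stability for a particular plant or for small signals. Plants with poles on the imaginary axis have not been treated. The exact condition for one prescribed saturation when $\bar G(0)$ is singular also remains open.

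## References

Angeli, D. (2006). Systems with counterclockwise input-output dynamics. *IEEE Trans. Automat. Control*, 51.

Aphale, S. S., Fleming, A. J., and Moheimani, S. O. R. (2007). Integral resonant control of collocated smart structures. *Smart Mater. Struct.*, 16.

Berg, C., and Forst, G. (1975). *Potential Theory on Locally Compact Abelian Groups*. Springer.

Bertoin, J. (1996). *Lévy Processes*. Cambridge University Press.

Carrasco, J., and Heath, W. P. (2017). Comment on "Absolute stability analysis for negative-imaginary systems". *Automatica*, 85.

Dey, A., Patra, S., and Sen, S. (2016). Absolute stability analysis for negative-imaginary systems. *Automatica*, 67.

Fanson, J. L., and Caughey, T. K. (1990). Positive position feedback control for large space structures. *AIAA J.*, 28.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

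Ghallab, A. G., and Petersen, I. R. (2022). Negative imaginary systems theory for nonlinear systems: a dissipativity approach. arXiv:2201.00144.

Jönsson, U., and Laiou, M.-C. (1996). Stability analysis of systems with nonlinearities. *Proc. 35th IEEE Conf. Decision and Control*.

Kharitenko, A. (2026). Existence of stable Lur'e systems for which the O'Shea–Zames–Falb stability test fails. arXiv:2607.23599.

Khong, S. Z., Petersen, I. R., and Rantzer, A. (2017). Robust stability conditions for feedback interconnections of distributed-parameter negative imaginary systems. arXiv:1707.09602.

Khong, S. Z., and Su, L. (2020). On the necessity and sufficiency of the Zames–Falb multipliers for bounded operators. arXiv:2009.13571.

Khong, S. Z., Zhao, D., and Lanzon, A. (2023). Converse negative imaginary theorems. arXiv:2306.02016.

Lanzon, A., and Chen, H.-J. (2017). Feedback stability of negative imaginary systems. *IEEE Trans. Automat. Control*, 62.

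Lanzon, A., and Petersen, I. R. (2008). Stability robustness of a feedback interconnection of systems with negative imaginary frequency response. *IEEE Trans. Automat. Control*, 53.

Loewner, C. (1948). A topological characterization of a class of integral operators. *Ann. of Math.*, 49.

Megretski, A., and Rantzer, A. (1997). System analysis via integral quadratic constraints. *IEEE Trans. Automat. Control*, 42.

Schilling, R. L., Song, R., and Vondraček, Z. (2012). *Bernstein Functions*, 2nd ed. De Gruyter.

Seiler, P., and Carrasco, J. (2021). Construction of periodic counterexamples to the discrete-time Kalman conjecture. *IEEE Control Syst. Lett.*, 5.

Shi, K., and Manchester, I. R. (2026). Absolute stability of nonlinear negative imaginary systems with application to potential energy shaping. arXiv:2605.06097.

Widder, D. V. (1941). *The Laplace Transform*. Princeton University Press.

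Willems, J. C. (1972). Dissipative dynamical systems, Part II. *Arch. Rational Mech. Anal.*, 45.

Zames, G., and Falb, P. L. (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 6.

Zhang, J., Carrasco, J., and Heath, W. P. (2020). Duality bounds for discrete-time Zames–Falb multipliers. arXiv:2008.11975.

Zhao, D., Chen, C., and Khong, S. Z. (2021). A frequency-domain approach to nonlinear negative imaginary systems analysis. arXiv:2109.15126.
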